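# Exact Error Conditions for Split Feasibility Fixed Point Iterations in Infinite-Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Hong proved that a Halpern-type iteration for the split feasibility fixed point problem converges strongly when its errors are summable and small compared with the anchor weights. We keep their step size condition and their class of problems, given by two sequences of firmly nonexpansive mappings with a comparison property. In infinite dimensions we determine exactly which error sequences preserve strong convergence for all problems of this class. The condition is sufficient in every dimension. A companion theorem does the same for weak convergence without an anchor. With anchor weights $1/(n+1)$, errors of norm $n^{-\beta}$ in an infinite-dimensional space are tolerated precisely for $\beta>1$ if they have one direction, for $\beta>3/4$ if they are mutually orthogonal, and for $\beta>1/2$ if they alternate along a line.

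## 1. Introduction

In what follows, $\mathcal H_1$ and $\mathcal H_2$ are real Hilbert spaces, $I$ is the identity, and $A:\mathcal H_1\to\mathcal H_2$ is a nonzero bounded linear operator with adjoint $A^*$. We write $\operatorname{Fix}(S)$ for the fixed point set of $S$, $P_C$ for the metric projection onto $C$, and $\rightharpoonup$ for weak convergence. An interval is a finite set of consecutive positive integers.

Given closed convex sets $C$ and $Q$, the split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Byrne's $CQ$ algorithm [2] iterates $P_C[I-\gamma A^*(I-P_Q)A]$. Huang and Hong [3] replaced the two projections by sequences $\{S_n\}$ and $\{T_n\}$ of firmly nonexpansive mappings on $\mathcal H_1$ and $\mathcal H_2$. Their split feasibility fixed point problem is to find a point of
$$\Omega=\{x\in\mathcal H_1:\ S_nx=x,\ T_nAx=Ax\ \text{ for all } n\}.\tag{1}$$
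We call the problem *admissible* if it satisfies their hypotheses: $\Omega\ne\emptyset$, and there are numbers $\kappa_1(m),\kappa_2(m)\ge0$ such that
$$\|S_mx-x\|\le\kappa_1(m)\|S_nx-x\|,\qquad \|T_my-y\|\le\kappa_2(m)\|T_ny-y\|\tag{2}$$
for all $n\ge m$, $x\in\mathcal H_1$ and $y\in\mathcal H_2$.

Put $G_n=S_n[I-\gamma_nA^*(I-T_n)A]$. The main result of [3], Theorem 15, concerns the following variant of Halpern's iteration [4]:
$$x_{n+1}=a_nu+b_nx_n+c_nG_nx_n+d_nu_n.\tag{3}$$
Here the four weights are nonnegative with sum $1$, and $\{u_n\}$ is bounded. The theorem gives $x_n\to P_\Omega u$ if $a_n\to0$, $\sum a_n=\infty$, $\liminf b_nc_n>0$,
$$0<\gamma_n<2/\|A\|^2,\qquad \liminf_{n\to\infty} c_n(2\gamma_n-\gamma_n^2\|A\|^2)>0,\tag{4}$$
and the error weights satisfy both $d_n/a_n\to0$ and $\sum d_n<\infty$.

We ask which errors such an iteration can tolerate. Consider
$$x_{n+1}=a_nu+b_nx_n+c_nG_nx_n+e_n,\qquad a_n+b_n+c_n=1,\tag{5}$$
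with arbitrary $e_n\in\mathcal H_1$. Scheme (3) is the case with anchor weights $a_n+d_n$ and errors $d_n(u_n-u)$.

The usual a priori criteria involve only the norms of the errors. The condition $\sum\|e_n\|<\infty$ goes back to Rockafellar [5]. It underlies the quasi-Fejér theory [6] and was carried over to anchored methods in [7, 8]. For these methods, Boikanyo and Moroşanu [9], Wang and Cui [10], and [3, Corollary 16] also allow $\|e_n\|=o(a_n)$. See [11] for recent work on perturbation resilience with infinitely many operators.

Cancellation between errors is exploited in stochastic approximation. There the partial sum condition of Kushner and Clark [12] is necessary and sufficient under suitable stability assumptions [13]. In that setting the whole drift is multiplied by a vanishing step, whereas in (5) only the pull of the anchor vanishes. Martingale errors in fixed point iterations are studied in [14]. We know of no earlier necessary and sufficient condition for (5).

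Suppose that $a_n\to0$ and $\sum a_n=\infty$. Fix any partition of $\mathbb N$ into consecutive intervals $\Pi_k=[n_k,n_{k+1})$, called *windows*, such that
$$0<\inf_k\sum_{n\in\Pi_k}a_n\le\sup_k\sum_{n\in\Pi_k}a_n<\infty .$$
For a sequence of scalars or vectors, define
$$[\![t_n]\!]=\limsup_{k\to\infty}\ \max_{J\subseteq\Pi_k}\Big\|\sum_{n\in J}t_n\Big\|\in[0,\infty],\tag{6}$$
where $J$ runs over intervals. Our main result, Theorem 9, contains the following statement.

*Assume* (4), *$a_n\to0$ and $\sum a_n=\infty$. Suppose that*

**(E1)** *$[\![e_n]\!]=0$;*

**(E2)** *for every $\eta>0$ there are a finite-dimensional subspace $F$ and a decomposition $e_n=f_n+g_{n+1}-g_n$ with*
$$[\![\,\|f_n\|\,]\!]<\infty,\qquad [\![\operatorname{dist}(f_n,F)]\!]\le\eta,\qquad [\![\,\|g_n\|^2]\!]\le\eta .$$

*Then* (5) *converges strongly to $P_\Omega u$ for every admissible problem and all $u,x_1$. If $\mathcal H_1$ is infinite-dimensional, both conditions are also necessary for this conclusion.*

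Condition (E1) is of Kushner–Clark type, and it is not sufficient by itself (Example 14). Together, (E1) and (E2) cover both norm criteria above. They also allow suitably oscillating errors of size $o(\sqrt{a_n})$ in place of $o(a_n)$. We do not assume $\liminf b_nc_n>0$; for exact iterations this omission is familiar from the theory of strongly nonexpansive sequences (cf. [15]).

Two devices in the proofs have earlier sources. Passing to the shifted iterate $x_n-g_n$ is standard in the analysis of error feedback [16]. Steering an orbit by projecting onto slowly turning lines is used in examples of divergent products of projections [17].

Section 2 collects basic estimates. Section 3 constructs admissible problems that detect harmful errors and characterizes weak convergence when $a_n=0$. Section 4 proves the main result. Section 5 computes sharp thresholds and treats monotone operators and rounding.

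## 2. Preliminaries

A mapping $S$ is *firmly nonexpansive* if
$$\|Sx-Sy\|^2+\|(I-S)x-(I-S)y\|^2\le\|x-y\|^2$$
for all $x,y$, or equivalently if $2S-I$ is nonexpansive. Metric projections have this property, and convex combinations preserve it. Also, $\langle x-P_Cx,z-P_Cx\rangle\le0$ for all $z\in C$.

**Lemma 1** (see [18]). *The following hold in a Hilbert space.*

(a) *If $S$ is nonexpansive, $z_j\rightharpoonup z$ and $z_j-Sz_j\to0$, then $Sz=z$.*

(b) *Let $\Omega\neq\emptyset$. If $\lim\|x_n-q\|$ exists for every $q\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

(c) *A nonexpansive mapping from a subset into the space has a nonexpansive extension to the whole space.*

**Lemma 2** (see [3, Lemma 14]). *Let $U_n=I-\gamma_nA^*(I-T_n)A$ with $0<\gamma_n<2/\|A\|^2$. For $x\in\mathcal H_1$ and $q\in\Omega$,*
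$$\|U_nx-q\|^2\le\|x-q\|^2-(2\gamma_n-\gamma_n^2\|A\|^2)\|(I-T_n)Ax\|^2 .$$

From now on $A$ and the parameters in (5) are fixed, with $0\le a_n<1$ and $b_n,c_n\ge0$, and **(4) is assumed**. In particular $\liminf c_n>0$. Put
$$\lambda_n=\frac{c_n}{1-a_n},\qquad V_n=(1-\lambda_n)I+\lambda_nG_n,$$
$$\rho_n(x)=\big(\|(I-T_n)Ax\|^2+\|(I-S_n)U_nx\|^2\big)^{1/2}.$$
Then (5) reads $x_{n+1}=a_nu+(1-a_n)V_nx_n+e_n$. The letter $K$ denotes constants independent of $n$ and $k$.

**Lemma 3.** *Let the problem be admissible.*

(a) *There is $\kappa>0$ such that, for all large $n$, all $x$ and all $q\in\Omega$,*
$$\|x-q\|^2-\|V_nx-q\|^2\ge\kappa\big(\rho_n(x)^2+\|V_nx-x\|^2\big).\tag{7}$$

(b) *If $B$ is bounded and $O\supseteq\Omega$ is weakly open, there is $\theta>0$ such that $\rho_n\ge\theta$ on $B\setminus O$ for all large $n$.*

*Proof.* (a) We have $c_n\le\lambda_n\le1$. By Lemma 2, firm nonexpansiveness of $S_n$ and convexity of $\|\cdot\|^2$, the left side of (7) is at least
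$$c_n(2\gamma_n-\gamma_n^2\|A\|^2)\|(I-T_n)Ax\|^2+c_n\|(I-S_n)U_nx\|^2 .$$
Now use (4) and $\|V_nx-x\|\le(1+2/\|A\|)\rho_n(x)$.

(b) Otherwise there are $m_j\to\infty$ and $z_j\in B\setminus O$ with $\rho_{m_j}(z_j)\to0$ and $z_j\rightharpoonup z\notin O$. Then $Az_j\rightharpoonup Az$ and $U_{m_j}z_j\rightharpoonup z$. By (2) and Lemma 1(a), $T_mAz=Az$ and $S_mz=z$ for every $m$. Thus $z\in\Omega$, a contradiction. ∎

For a sequence generated by (5) and $q\in\Omega$, we write
$$\Delta_n=V_nx_n-x_n,\qquad \ell_n(q)=\|x_n-q\|^2-\|V_nx_n-q\|^2 .$$

**Lemma 4.** *Let the problem be admissible, let $q\in\Omega$, and suppose $e_n=f_n+g_{n+1}-g_n$ with $\{g_n\}$ bounded. Put*
$$z_n=x_n-g_n,\qquad r_n=\max\{1,\|z_n-q\|\},\qquad t_n=a_n+\|f_n\|+\|g_n\|^2 .$$
*Then, for large $n$,*
$$r_{n+1}\le(1-a_n)r_n+Kt_n.\tag{8}$$
*If $\{x_n\}$ is bounded, then also, for large $n$,*
$$\|z_{n+1}-q\|^2\le\|z_n-q\|^2-\tfrac12\ell_n(q)+Kt_n.\tag{9}$$

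*Proof.* Substitution in (5) gives
$$z_{n+1}=(1-a_n)(z_n+\Delta_n)+a_n(u-g_n)+f_n.\tag{10}$$
By (7), $2\|g_n\|\|\Delta_n\|\le\frac12\ell_n(q)+\frac2\kappa\|g_n\|^2$. Hence
$$\begin{aligned}\|z_n+\Delta_n-q\|^2&=\|z_n-q\|^2-\ell_n(q)-2\langle g_n,\Delta_n\rangle\\&\le\|z_n-q\|^2-\tfrac12\ell_n(q)+\tfrac2\kappa\|g_n\|^2.\end{aligned}\tag{11}$$
In particular $\|z_n+\Delta_n-q\|\le r_n+\|g_n\|^2/\kappa$. Together with (10) and $1\le(1-a_n)r_n+a_n$, this yields (8).

If $\{x_n\}$ is bounded, then $z_{n+1}$ and $z_n+\Delta_n$ are bounded. By (10) they differ by at most $K(a_n+\|f_n\|)$. So (9) follows from (11). ∎

## 3. Weak Convergence Theorems

We begin with the construction behind both necessity results. It produces an admissible problem whose orbit records the sums of $\langle e_n,y_n\rangle$ for a prescribed weakly null sequence $\{y_n\}$.

**Proposition 5.** *Let $\mathcal H_1$ be infinite-dimensional, let $u=0$, and let $x_1$ and $\{e_n\}$ be arbitrary. Suppose $y_n\rightharpoonup0$ and $\|y_n\|\le1/2$. There are unit vectors $\zeta_n$ and an admissible problem, with $T_n=I$ and $0\in\Omega$, that have the following property. If the sequence* (5) *is bounded, then for large $n$*
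$$\big|\langle e_n,y_n\rangle-\langle x_{n+1},\zeta_n\rangle+\langle x_n,\zeta_{n-1}\rangle\big|\le K\big(a_n+\|y_n-y_{n-1}\|^2\big)\|x_n\|+\epsilon_n,\tag{12}$$
*where $\epsilon_n\ge0$ and $\sum\epsilon_n<\infty$.*

*Proof. Step 1: the vectors $\zeta_n$.* Choose orthonormal vectors $o_0,o_1,\dots$ such that $o_j$ is orthogonal to $e_n$ and $y_n$ for all $n\le2^{j+1}$. For $2^j\le n\le2^{j+1}$ put
$$v_n=(\cos\theta_n)o_j+(\sin\theta_n)o_{j+1},\qquad\theta_n=\tfrac\pi2(2^{-j}n-1).$$
These are unit vectors with $v_n\rightharpoonup0$, $v_n\perp e_n$, $v_n\perp y_n$ and $\sum\|v_n-v_{n-1}\|^2<\infty$. Set
$$\zeta_n=y_n+(1-\|y_n\|^2)^{1/2}v_n,\qquad\delta_n=\|\zeta_n-\zeta_{n-1}\| .$$
Then $\|\zeta_n\|=1$, $\zeta_n\rightharpoonup0$, and
$$\langle e_n,\zeta_n\rangle=\langle e_n,y_n\rangle,\qquad\delta_n\le2\|y_n-y_{n-1}\|+\|v_n-v_{n-1}\|.\tag{13}$$

*Step 2: auxiliary operators of rank one.* Choose $c\in(0,1]$ and $n_0\ge2$ with $\lambda_n\ge c$ for $n\ge n_0$. Call $n$ *regular* if $n\ge n_0$ and $\delta_n\le c/4$. For regular $n$ put
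$$\mu_n=1-2\delta_n^2/c,\qquad h_n=\zeta_n-\mu_n\zeta_{n-1},\qquad\omega_n=\zeta_n-h_n/\lambda_n .$$
We have $0<\mu_n\le1$ and
$$\|h_n\|^2=(1-\mu_n)^2+\mu_n\delta_n^2\le2\delta_n^2,\qquad\langle h_n,\zeta_n\rangle\ge1-\mu_n\ge\|h_n\|^2/\lambda_n .$$
The first inequality gives $\|\omega_n\|\ge1/2$, and the second gives $\langle\omega_n,\zeta_n\rangle\ge\|\omega_n\|^2$. Hence
$$L_nx=\frac{\langle x,\omega_n\rangle}{\langle\zeta_n,\omega_n\rangle}\,\omega_n$$
is the orthogonal projection onto $\mathbb R\omega_n$ multiplied by a number in $(0,1]$. It is self-adjoint and $L_n\zeta_n=\omega_n$, so
$$\big\langle(1-\lambda_n)x+\lambda_nL_nx,\ \zeta_n\big\rangle=\mu_n\langle x,\zeta_{n-1}\rangle.\tag{14}$$

For all other $n$ put $\omega_n=0$ and $L_n=0$. Then $\omega_n\rightharpoonup0$. For every $n$ and $x$ we have $\langle x-L_nx,L_nx\rangle\ge0$, and $L_nx=t\omega_n$ for some $|t|\le2\|x\|$.

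*Step 3: the mappings $S_n$.* The operators $L_n$ need not satisfy (2), so we imitate them along the orbit only. Let $W_0=\mathcal H_1$. Suppose that $x_n$ and closed convex weak neighborhoods $W_0\supseteq\dots\supseteq W_{n-1}$ of $0$ have been defined.

Let $m(n)$ be the largest $m\in\{0,\dots,n-1\}$ with $\pm m\omega_n\in W_m$. Put $w_n=L_nx_n$ if this point lies in $W_{m(n)}$, and $w_n=0$ otherwise. Define
$$D_n=\{x:\langle x-w_n,x_n-w_n\rangle\le4^{-n}\},\qquad W_n=W_{n-1}\cap D_n,\qquad C_n=W_{m(n)}\cap D_n,$$
$$S_n=(1-\tau_n)P_{C_n}+\tau_nP_{W_n},\qquad\tau_n=2^{-n}/(1+\|x_n\|).$$
Since $\langle w_n,x_n-w_n\rangle\ge0$, the set $W_n$ is again a weak neighborhood of $0$. The mapping $S_n$ is firmly nonexpansive and fixes $0$. Now (5), with $T_n=I$, defines $x_{n+1}$.

Each $W_m$ is a weak neighborhood of $0$ and $\omega_n\rightharpoonup0$. Therefore $m(n)\to\infty$.

*Step 4: admissibility.* Since $W_n\subseteq C_n$, the projection inequality gives $\langle x-P_{C_n}x,x-P_{W_n}x\rangle\ge0$ for all $x$. Therefore
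$$\max\{\tfrac12\operatorname{dist}(x,C_n),\ \tau_n\operatorname{dist}(x,W_n)\}\le\|x-S_nx\|\le\operatorname{dist}(x,W_n).$$
Fix $m$. For every $n\ge m$ we have $W_n\subseteq W_m$, so
$$\|x-S_mx\|\le\tau_n^{-1}\|x-S_nx\|.$$
For all but finitely many $n$ we have $C_n\subseteq W_m$, and then $\tau_n^{-1}$ can be replaced by $2$. This proves (2).

*Step 5: the estimate.* Let $w=P_{C_n}x_n$. Since $w_n\in C_n$ and $w\in D_n$,
$$\|w-w_n\|^2=\langle x_n-w,w_n-w\rangle+\langle w-w_n,x_n-w_n\rangle\le4^{-n}.$$
Hence $\|S_nx_n-w_n\|\le3\cdot2^{-n}$.

Suppose that $\{x_n\}$ is bounded. For large $n$ we have $2\|x_n\|\le m(n)$, and so $w_n=L_nx_n$. Recall that $x_{n+1}-e_n=(1-a_n)V_nx_n$. For large regular $n$, (14) gives
$$|\langle x_{n+1}-e_n,\zeta_n\rangle-\langle x_n,\zeta_{n-1}\rangle|\le(a_n+2\delta_n^2/c)\|x_n\|+3\cdot2^{-n}.$$
For the remaining large $n$, the left side is at most $2\|x_n\|\le32c^{-2}\delta_n^2\|x_n\|$. Now (12) follows from (13). ∎

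**Theorem 6.** *Assume* (4), *and let $a_n=0$ for all $n$. Consider the following statements about $\{e_n\}$.*

(a) *For every admissible problem and every $x_1$, the sequence* (5) *converges weakly to a point of $\Omega$.*

(b) *For every admissible problem and every $x_1$, the sequence* (5) *is bounded.*

(c) *There is a decomposition $e_n=f_n+g_{n+1}-g_n$ with $\sum\|f_n\|<\infty$ and $\sum\|g_n\|^2<\infty$.*

*Then* (c) ⇒ (a) ⇒ (b). *If $\mathcal H_1$ is infinite-dimensional, the three statements are equivalent.*

*Proof.* Assume (c), and let $q\in\Omega$. By (8), $\{x_n\}$ is bounded. By (9), $\|z_n-q\|$ converges and $\sum\ell_n(q)<\infty$. Since $g_n\to0$, $\|x_n-q\|$ converges too. Lemma 3 shows that $\rho_n(x_n)\to0$ and that all weak cluster points lie in $\Omega$. Lemma 1(b) gives (a). Clearly (a) implies (b).

Now assume (b), with $\mathcal H_1$ infinite-dimensional. Let $Y$ be the space of sequences with $\|y_n\|\to0$ and $\sum\|y_n-y_{n-1}\|^2<\infty$, where $y_0=0$. The map $y\mapsto(\{y_n\},\{y_n-y_{n-1}\})$ identifies $Y$ with a closed subspace of $c_0(\mathcal H_1)\oplus\ell^2(\mathcal H_1)$.

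Given $y\in Y$, rescale it and sum (12). This shows that
$$\sup_N\Big|\sum_{n\le N}\langle e_n,y_n\rangle\Big|<\infty .$$
By the uniform boundedness principle, $y\mapsto\sum\langle e_n,y_n\rangle$ is a bounded functional on the finitely supported elements of $Y$. The Hahn–Banach theorem provides $f\in\ell^1(\mathcal H_1)$ and $g\in\ell^2(\mathcal H_1)$ such that, for all these elements,
$$\sum\langle e_n,y_n\rangle=\sum\langle f_n,y_n\rangle-\sum\langle g_n,y_n-y_{n-1}\rangle .$$
Comparing the coefficients of $y_n$ gives (c). ∎

## 4. Strong Convergence Theorems

In this section $a_n\to0$ and $\sum a_n=\infty$. The quantity (6) is subadditive and satisfies $\limsup\|t_n\|\le[\![t_n]\!]$. For nonnegative sequences, shifting the index by one changes it by a factor of at most $2$. Two further lemmas are needed.

**Lemma 7.** *Let $s_n\ge0$ and $t_n\in\mathbb R$ satisfy $s_{n+1}\le(1-a_n)s_n+t_n$ for large $n$. Then $\limsup s_n\le K[\![t_n]\!]$, where $K$ depends only on $\{a_n\}$ and the windows.*

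*Proof.* Put $\alpha=\inf_k\sum_{n\in\Pi_k}a_n$ and $\tau_k=\max_{J\subseteq\Pi_k}|\sum_{n\in J}t_n|$. For large $k$ and $n\in\Pi_k$,
$$s_{n+1}\le s_{n_k}\prod_{l=n_k}^n(1-a_l)+\sum_{i=n_k}^nt_i\prod_{l=i+1}^n(1-a_l).$$
The weights in the last sum are nonnegative and increase to $1$. That sum is therefore a convex combination of the sums $\sum_{i=m}^nt_i$, $n_k\le m\le n$. Thus
$$s_{n+1}\le s_{n_k}+\tau_k,\qquad s_{n_{k+1}}\le \exp(-\alpha)s_{n_k}+\tau_k,$$
and the claim follows. ∎

**Lemma 8.** *Let $e_n=f_n+g_{n+1}-g_n$. If $\|y_n\|\le M$ and $[\![\,\|y_{n+1}-y_n\|^2]\!]\le M^2$, then*
$$[\![\langle e_n,y_n\rangle]\!]\le[\![\,|\langle f_n,y_n\rangle|\,]\!]+3M[\![\,\|g_n\|^2]\!]^{1/2}.$$

*Proof.* Apply the Cauchy–Schwarz inequality to the right side of
$$\sum_{n=s}^t\langle g_{n+1}-g_n,y_n\rangle=\langle g_{t+1},y_t\rangle-\langle g_s,y_s\rangle-\sum_{n=s}^{t-1}\langle g_{n+1},y_{n+1}-y_n\rangle .\qquad∎$$

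**Theorem 9.** *Assume* (4), *$a_n\to0$ and $\sum a_n=\infty$. Consider the following statements about $\{e_n\}$.*

(a) *For every admissible problem and all $u,x_1$, the sequence* (5) *converges strongly to $P_\Omega u$.*

(b) *Condition* (E1) *holds, and $[\![\langle e_n,y_n\rangle]\!]=0$ whenever $y_n\rightharpoonup0$ and $[\![\,\|y_{n+1}-y_n\|^2]\!]<\infty$.*

(c) *Conditions* (E1) *and* (E2) *hold.*

*Then* (b) ⇔ (c) ⇒ (a). *If $\mathcal H_1$ is infinite-dimensional, the three statements are equivalent.*

*Proof.* **(c) ⇒ (a).** Put $p=P_\Omega u$ and $y_n=x_n-p$. Let $X$ be the linear span of $\Omega-p$, without closure. Note that $e_n\to0$ by (E1).

*Step 1: bounds on each window.* Use (E2) with $\eta=1$. By (8) and Lemma 7, $\{x_n\}$ is bounded. Summing (9) over a window gives $[\![\ell_n(q)]\!]<\infty$ for every $q\in\Omega$. From (7) and the identity $2\langle\Delta_n,q-p\rangle=\ell_n(q)-\ell_n(p)$ we obtain
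$$[\![\rho_n(x_n)^2+\|\Delta_n\|^2]\!]<\infty,\qquad[\![\,|\langle\Delta_n,v\rangle|\,]\!]<\infty\quad(v\in X).\tag{15}$$
By Lemma 3(b), every weakly open set $O\supseteq\Omega$ therefore satisfies
$$\sup_k\#\{n\in\Pi_k:x_n\notin O\}<\infty.\tag{16}$$

For any decomposition as in (E2),
$$\|e_n\|^2\le2\|e_n\|\|f_n\|+2\|g_n\|^2+2\|g_{n+1}\|^2 .$$
Hence $[\![\,\|e_n\|^2]\!]\le6\eta$ for every $\eta>0$, that is,
$$[\![\,\|e_n\|^2]\!]=0.\tag{17}$$
Moreover,
$$y_{n+1}-y_n=a_n(u-x_n)+(1-a_n)\Delta_n+e_n.\tag{18}$$
So we can fix $M$ with $\|y_n\|\le M$ and $[\![\,\|y_{n+1}-y_n\|^2]\!]\le M^2$. Both bounds persist when a nonexpansive mapping fixing $0$ is applied to $\{y_n\}$.

*Step 2: we show that*
$$[\![\langle e_n,y_n\rangle]\!]=0.\tag{19}$$
Let $\eta>0$, and take $F$, $f_n$, $g_n$ from (E2). The subspace $X+X^\perp$ is dense. Hence there are finite-dimensional subspaces $F_1\subseteq X$ and $F_2\subseteq X^\perp$ such that every unit vector of $F$ lies within $\eta/(1+[\![\,\|f_n\|\,]\!])$ of $F_1+F_2$. Let $P_1,P_2$ be the projections onto $F_1,F_2$, and let $P_3=I-P_1-P_2$. We treat the three components in turn.

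We have $[\![\,\|P_3f_n\|\,]\!]\le2\eta$, so Lemma 8 gives
$$[\![\langle e_n,P_3y_n\rangle]\!]\le2M\eta+3M\sqrt\eta.\tag{20}$$

Next, let $R$ be the projection onto the closed ball of radius $\theta>0$ about $0$. By Lemma 8,
$$[\![\langle e_n,RP_2y_n\rangle]\!]\le\theta[\![\,\|f_n\|\,]\!]+3M\sqrt\eta .$$
The set $\{x:\|P_2(x-p)\|<\theta\}$ is weakly open and contains $\Omega$. By (16), $P_2y_n\ne RP_2y_n$ for only a bounded number of indices in each window. Since $e_n\to0$, these indices contribute nothing in the limit. Letting $\theta\to0$, we get
$$[\![\langle e_n,P_2y_n\rangle]\!]\le3M\sqrt\eta.\tag{21}$$

Finally, for $n\in\Pi_k$ put $E_n=\sum_{n_k\le i<n}e_i$, so that $E_n\to0$ by (E1). By (15) and (18), the bounded sequence $P_1(y_n-E_n)$ has uniformly bounded total variation on the windows. Summation by parts and (E1) give $[\![\langle e_n,P_1(y_n-E_n)\rangle]\!]=0$. Also,
$$2\langle e_n,P_1E_n\rangle=\|P_1(E_n+e_n)\|^2-\|P_1E_n\|^2-\|P_1e_n\|^2 .$$
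The first two terms on the right telescope within a window, and (17) controls the third. Thus
$$[\![\langle e_n,P_1y_n\rangle]\!]=0.\tag{22}$$
The constant $M$ does not depend on $\eta$. Adding (20)–(22) and letting $\eta\to0$ proves (19).

*Step 3: convergence.* We have $y_{n+1}=(1-a_n)(V_nx_n-p)+a_n(u-p)+e_n$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives
$$\|y_{n+1}\|^2\le(1-a_n)\|y_n\|^2+2a_n\langle u-p,y_{n+1}\rangle^++2\langle e_n,y_{n+1}\rangle,\tag{23}$$
where $t^+=\max\{t,0\}$. By (17), (19) and the Cauchy–Schwarz inequality, $[\![\langle e_n,y_{n+1}\rangle]\!]=0$.

For each $\theta>0$, the weakly open set $\{x:\langle u-p,x-p\rangle<\theta\}$ contains $\Omega$. So (16) and $a_n\to0$ give
$$[\![a_n\langle u-p,y_{n+1}\rangle^+]\!]\le\theta[\![a_n]\!] .$$
The left side is therefore $0$. Lemma 7, applied to (23), yields $x_n\to p$.

**(c) ⇒ (b).** Let $\{y_n\}$ be as in (b), and choose $M$ as in Lemma 8. For the data in (E2) we have $P_Fy_n\to0$ and
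$$|\langle f_n,y_n\rangle|\le M\operatorname{dist}(f_n,F)+\|f_n\|\|P_Fy_n\| .$$
Thus $[\![\langle e_n,y_n\rangle]\!]\le M\eta+3M\sqrt\eta$ for every $\eta>0$.

**(b) ⇒ (c).** Let $Z_j=\operatorname{span}\{e_1,\dots,e_j\}$, and let $Z$ be the closure of $\bigcup_jZ_j$. On the $Z$-valued sequences supported in $\Pi_k$, consider the norm
$$\max\Big\{\max_n\|y_n\|,\ \ j\max_n\|P_{Z_j}y_n\|,\ \ \Big(\sum_{n=n_k}^{n_{k+1}}\|y_n-y_{n-1}\|^2\Big)^{1/2}\Big\}.$$
Let $N_{k,j}$ be the norm of the functional $y\mapsto\sum\langle e_n,y_n\rangle$ on this space. We claim that
$$\inf_j\limsup_{k\to\infty}N_{k,j}=0.\tag{24}$$

Otherwise there are $\theta>0$ and $k_1<k_2<\cdots$ with $N_{k_j,j}>\theta$. On each $\Pi_{k_j}$ choose a sequence of norm at most $1$ at which the functional exceeds $\theta$, and put $y_n=0$ on the other windows. The resulting sequence is bounded, lies in $Z$, and satisfies $P_{Z_i}y_n\to0$ for every $i$. So it is weakly null. It also satisfies $[\![\,\|y_{n+1}-y_n\|^2]\!]<\infty$. This contradicts (b), and (24) is proved.

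Fix $j$. The norm above is induced by an embedding into a product of three spaces with the maximum norm. Extending the functional by the Hahn–Banach theorem and comparing coefficients, we obtain
$$e_n=f_n'+f_n''+g_{n+1}-g_n\qquad(n\in\Pi_k),$$
where $f_n''\in Z_j$ and
$$\sum_{n\in\Pi_k}\|f_n'\|+\frac1j\sum_{n\in\Pi_k}\|f_n''\|+\Big(\sum_{n=n_k}^{n_{k+1}}\|g_n\|^2\Big)^{1/2}\le N_{k,j}.$$
Replace the two end values of $g$ by $0$ and absorb the change into $f'$. Then $\sum_{n\in\Pi_k}\|f_n'\|\le3N_{k,j}$, and the decompositions on different windows fit together. By (24), a suitable $j$ gives (E2) with $F=Z_j$ and $f_n=f_n'+f_n''$.

**(a) ⇒ (b) in infinite dimensions.** Take $u=0$. For $S_n=I$ and $T_n=I$, (a) says that $x_n\to0$. Since then $e_n=x_{n+1}-x_n+a_nx_n$, condition (E1) follows.

Now let $\{y_n\}$ be as in (b), rescaled so that $\|y_n\|\le1/2$. For the problem of Proposition 5 we have $P_\Omega0=0$, so again $x_n\to0$. Summing (12) over subintervals of $\Pi_k$ gives $[\![\langle e_n,y_n\rangle]\!]=0$. ∎

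The last part uses only $T_n=I$ and one anchor. This anchor can be any prescribed $u$, since $S_n$ may be replaced by $u+S_n(\,\cdot-u)$.

**Corollary 10.** *Conditions* (E1) *and* (E2) *hold in each of the following cases.*

(a) *$e_n=f_n+g_{n+1}-g_n$ with $[\![\,\|f_n\|+\|g_n\|^2]\!]=0$. In particular, it suffices that $\|f_n\|+\|g_n\|^2$ be the sum of a summable sequence and an $o(a_n)$ sequence.*

(b) *For some $\nu\in[0,1]$ and some $\sigma_k=o(|\Pi_k|^{-(1+\nu)/2})$, every interval $J\subseteq\Pi_k$ satisfies $\|\sum_{n\in J}e_n\|\le\sigma_k|J|^\nu$.*

*Proof.* In case (a), (E1) holds because $g_n\to0$, and (E2) holds with $F=\{0\}$.

In case (b), put $L=\lceil|\Pi_k|^{1/2}\rceil$ and cut $\Pi_k$ into at most $L$ intervals of length at most $L$. On each such interval $J$ define
$$g_n=\sum_{i\in J,\ i<n}e_i,\qquad f_n=\begin{cases}\sum_{i\in J}e_i,&n=\max J,\\0,&\text{otherwise.}\end{cases}\tag{25}$$
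Then $e_n=f_n+g_{n+1}-g_n$, and
$$\sum_{n\in\Pi_k}\|f_n\|\le\sigma_kL^{1+\nu},\qquad\sum_{n\in\Pi_k}\|g_n\|^2\le(\sigma_kL^{1+\nu})^2.$$
Both bounds tend to $0$, so (a) applies. ∎

**Corollary 11.** *In scheme* (3), *assume* (4) *and suppose that $\alpha_n=a_n+d_n<1$ satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Form the windows with $\{\alpha_n\}$, fix $u$, and put $e_n=d_n(u_n-u)$.*

(a) *If* (E1) *and* (E2) *hold, then $x_n\to P_\Omega u$ for every admissible problem and every $x_1$. The converse holds when $\mathcal H_1$ is infinite-dimensional.*

(b) *If $\{u_n\}$ lies in a compact set, then* (E1) *alone is necessary and sufficient, in any dimension.*

*Proof.* Part (a) is Theorem 9 together with the remark after it. For (b), note that $\|e_n\|\le K\alpha_n$. By compactness, for every $\theta>0$ there is a finite-dimensional $F$ with $\operatorname{dist}(e_n,F)\le\theta\alpha_n$. So (E2) holds with $g_n=0$. The necessity of (E1) did not use the dimension. ∎

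Under the hypotheses of [3, Theorem 15], the vectors $d_n(u_n-u)$ are absolutely summable. After discarding finitely many steps, that theorem therefore follows from Corollaries 10(a) and 11(a).

The necessity proofs in Theorems 6 and 9 use infinite dimension and mappings that vary with $n$. We do not claim an exact characterization in finite dimensions or for a single pair $S,T$. However, the first three thresholds below are sharp already for a single mapping.

## 5. Applications

Call $\{e_n\}$ *tolerated* if statement (a) of Theorem 9 holds.

**Theorem 12.** *Let $\mathcal H_1$ be infinite-dimensional, let $a_n=1/(n+1)$, and assume* (4). *Let $\beta>0$, let $v$ be a unit vector, and let $\{v_n\}$ be orthonormal.*

(a) *$e_n=n^{-\beta}v$ is tolerated if and only if $\beta>1$.*

(b) *$e_n=n^{-\beta}v_n$ is tolerated if and only if $\beta>3/4$.*

(c) *$e_n=(-1)^nn^{-\beta}v$ is tolerated if and only if $\beta>1/2$.*

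(d) *With independent fair signs $\xi_n$, the sequence $e_n=\xi_nn^{-\beta}v$ is almost surely tolerated if $\beta\ge3/4$, and almost surely not tolerated if $\beta<3/4$.*

*If $b_n=0$ for all $n$, the failures in* (a)–(c) *occur with $T_n=I$ and $S_n=S$ independent of $n$. In* (d), *the problem that fails may depend on the signs.*

*Proof.* We use the windows $[N,2N)$ with $N=2^{k-1}$. Sufficiency in (a), (b), (c) follows from Corollary 10(b) with $\sigma_k=N^{-\beta}$ and $\nu=1,\frac12,0$, respectively.

By Theorem 9, tolerance does not depend on the choice of $b_n,c_n,\gamma_n$ subject to (4). For necessity we may thus take $b_n=0$, $T_n=I$ and $u=x_1=0$. In each case we give a mapping $S$ with $S0=0$ for which $x_n\to0$ forces the stated inequality.

(a) Take $S=I$. Then $x_n\to0$ implies (E1), and hence $\beta>1$.

(b) For $j\ge2$ put $L=2^j$, $N=L^2$ and $B=L-1$. Define
$$J_i=[N+iL,N+(i+1)L),\qquad w_i=L^{-1/2}\sum_{n\in J_i}v_n\qquad(0\le i<B),$$
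and let $X_j=\operatorname{span}\{w_0,\dots,w_{B-1}\}$. Since $B$ is odd, the formula
$$\langle R(t)w_i,w_l\rangle=\frac1B\sum_{r\in\mathbb Z,\ |r|<B/2}\cos\frac{2\pi r(t+i-l)}B$$
defines a one-parameter orthogonal group on $X_j$, with rotation angles $2\pi rt/B$. For $s=t-l$ with $|s|\le1/2$,
$$\langle R(t)w_0,w_l\rangle=\frac{\sin\pi s}{B\sin(\pi s/B)}\ge\frac2\pi,$$
where the quotient is read as $1$ at $s=0$.

The spaces $X_j$ are mutually orthogonal. Let $S$ be the linear operator equal to $\cos(\pi/L)R(1/L)$ on each $X_j$ and to $0$ on the orthogonal complement of their sum. The angles of $R(1/L)$ are at most $\pi/L$ in modulus. Thus $\|Sx\|^2\le\langle Sx,x\rangle$, and $S$ is firmly nonexpansive.

With $\zeta_n=R\big((n-N)/L-\frac12\big)w_0$ we have
$$\langle x_{n+1},\zeta_n\rangle=(1-a_n)\cos(\pi/L)\langle x_n,\zeta_{n-1}\rangle+\langle e_n,\zeta_n\rangle .$$
Sum over $N\le n<N+BL$. In this range $1-(1-a_n)\cos(\pi/L)\le K/N$. So $x_n\to0$ implies $\sum\langle e_n,\zeta_n\rangle\to0$ as $j\to\infty$. But this sum is at least $BL\,(2N)^{-\beta}\frac2\pi L^{-1/2}$, which has order $N^{3/4-\beta}$. Hence $\beta>3/4$.

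(c) Choose a unit vector $v'\perp v$, and write $sv+tv'$ as $(s,t)$. The function $\varphi(s,t)=s^2/(1-t)$ is smooth and convex on the disc of radius $1/2$ about $0$. For small $\lambda>0$, the derivative of $I-2\lambda\nabla\varphi$ is symmetric with spectrum in $[-1,1]$ there. So this mapping is nonexpansive on the disc.

By Lemma 1(c), $I-\lambda\nabla\varphi$ extends to a firmly nonexpansive mapping of the plane. Let $S$ be its direct sum with $0$. The orbit $x_n=(s_n,t_n)$ stays in the plane. If $x_n\to0$, then for large $n$
$$t_{n+1}=(1-a_n)\Big(t_n-\frac{\lambda s_n^2}{(1-t_n)^2}\Big),\qquad n^{-\beta}\le|s_{n+1}|+K|s_n| .$$
Summing the first relation over a window gives $[\![s_n^2]\!]=0$. The second then gives $[\![n^{-2\beta}]\!]=0$, so $\beta>1/2$.

(d) Let $\beta\ge3/4$. The series $\sum e_n$ converges almost surely, so (E1) holds. Given $\eta>0$, use (25) with intervals of length $L=\lceil\eta\sqrt N\rceil$, the last one in each window possibly shorter. On $[N,2N)$,
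$$\mathbb E\sum\|f_n\|\le(N/L+1)L^{1/2}N^{-3/4}=O(1),\qquad\mathbb E\sum\|g_n\|^2\le LN^{-1/2}\to\eta .$$
Different intervals contribute independently, and $\mathbb E\|g_n\|^4\le3L^2N^{-3}$. The two variances are therefore at most $N^{-1/2}$ and $3(N/L+1)L^4N^{-3}=O(N^{-1/2})$.

These bounds are summable over the windows. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $[\![\,\|f_n\|\,]\!]<\infty$ and $[\![\,\|g_n\|^2]\!]\le\eta$. Taking $\eta=1,\frac12,\frac13,\dots$ and $F=\mathbb Rv$ proves (E2).

Let $\beta<3/4$. In $[N,2N)$ choose $L=\lfloor\sqrt N\rfloor$ disjoint intervals $[m,m+L)$. On each of them put
$$y_n=\pm N^{\beta-3/4}\sin\big(\pi(n-m)/L\big)\,v,$$
with the sign chosen so that the sum of $\langle e_n,y_n\rangle$ over that interval is nonnegative. Put $y_n=0$ elsewhere. Then $y_n\to0$ and $[\![\,\|y_{n+1}-y_n\|^2]\!]<\infty$.

By Khintchine's inequality, for large $N$ the mean of $\sum_{N\le n<2N}\langle e_n,y_n\rangle$ is at least a positive multiple of $N^{-3/4}L^{3/2}$. It is thus bounded away from $0$, while the variance is at most $N^{-1/2}$. So statement (b) of Theorem 9 fails almost surely. ∎

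We next turn to maximal monotone operators $M_1$ on $\mathcal H_1$ and $M_2$ on $\mathcal H_2$.

**Theorem 13.** *Suppose that $\Omega=\{x:0\in M_1x,\ 0\in M_2Ax\}$ is nonempty. In* (5), *take $S_n=(I+r_nM_1)^{-1}$ and $T_n=(I+r_n'M_2)^{-1}$ with $\inf r_n>0$ and $\inf r_n'>0$, and assume* (4).

(a) *If $a_n\to0$, $\sum a_n=\infty$, and* (E1) *and* (E2) *hold, then $x_n\to P_\Omega u$.*

(b) *If $a_n=0$ for all $n$ and the errors satisfy Theorem* 6(c), *then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* The resolvents are firmly nonexpansive, and their fixed point sets are $M_1^{-1}0$ and $M_2^{-1}0$. They satisfy (2) by the proof of [3, Theorem 20]. Apply Theorems 9 and 6. ∎

With $M_2=0$ and $b_n=0$, part (b) weakens the summability condition of [5] for the proximal point algorithm.

Errors of the form $g_{n+1}-g_n$ can also be produced deliberately, by error feedback as in [16]. Let $Q_n$ be a rounding map with $\|Q_nx-x\|\le\epsilon_n$ for all $x$. Put $g_1=0$ and
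$$\hat x_n=a_nu+b_nx_n+c_nG_nx_n-g_n,\qquad x_{n+1}=Q_n\hat x_n,\qquad g_{n+1}=x_{n+1}-\hat x_n .$$
This is (5) with $e_n=g_{n+1}-g_n$. Under the parameter assumptions of Theorem 9, Corollary 10(a) gives $x_n\to P_\Omega u$ for every admissible problem as soon as $\epsilon_n=o(\sqrt{a_n})$.

**Example 14.** Let $a_n=1/(n+1)$, let $\{v_j\}$ be orthonormal, and put
$$y_n=\sin\frac{2\pi(n-j^2)}{2j+1}\,v_j\quad\big(j^2\le n<(j+1)^2\big),\qquad e_n=a_ny_n .$$
The errors over the $j$th full period sum to $O(j^{-2})v_j$. Hence, for every interval $J\subseteq[N,2N)$ and every $\nu\in[0,1]$,
$$\Big\|\sum_{n\in J}e_n\Big\|\le\frac KN\min\{|J|,\sqrt N\}\le KN^{-(1+\nu)/2}|J|^\nu .$$
In particular (E1) holds. On the other hand, $y_n\rightharpoonup0$, $[\![\,\|y_{n+1}-y_n\|^2]\!]<\infty$ and $[\![\langle e_n,y_n\rangle]\!]>0$. By Theorem 9, $\{e_n\}$ is not tolerated.

Thus (E2) cannot be omitted, even when $\|e_n\|\le a_n$. The same example shows that "compact" cannot be replaced by "bounded" in Corollary 11(b), and that $o$ cannot be replaced by $O$ in Corollary 10(b) for any $\nu$.

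## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[3] Y.-Y. Huang and C.-C. Hong, "A unified iterative treatment for solutions of problems of split feasibility and equilibrium in Hilbert spaces," *Abstract and Applied Analysis*, 2013.

[4] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[5] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[6] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 115–152, Elsevier, 2001.

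[7] S. Kamimura and W. Takahashi, "Approximating solutions of maximal monotone operators in Hilbert spaces," *Journal of Approximation Theory*, vol. 106, pp. 226–240, 2000.

[8] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[9] O. A. Boikanyo and G. Moroşanu, "A proximal point algorithm converging strongly for general errors," *Optimization Letters*, vol. 4, pp. 635–641, 2010.

[10] F. Wang and H. Cui, "On the contraction-proximal point algorithms with multi-parameters," *Journal of Global Optimization*, vol. 54, pp. 485–491, 2012.

[11] K. Barshad and Y. Censor, "Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators," arXiv:2603.14270, 2026.

[12] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

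[13] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms," *Advances in Applied Probability*, vol. 28, pp. 784–801, 1996.

[14] M. Bravo and R. Cominetti, "Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds," *SIAM Journal on Control and Optimization*, vol. 62, 2024.

[15] K. Aoyama, Y. Kimura, and F. Kohsaka, "Strong convergence theorems for strongly relatively nonexpansive sequences and applications," *Journal of Nonlinear Analysis and Optimization*, vol. 3, pp. 67–77, 2012.

[16] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," in *Proceedings of the 36th International Conference on Machine Learning*, 2019.

[17] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel Journal of Mathematics*, vol. 219, pp. 271–286, 2017.

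[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.
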